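# Meta Sparse Principal Component Analysis with Arbitrary Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far extra tasks can replace samples per task in sparse Principal Component Analysis. Each of $m$ tasks supplies $n$ samples in dimension $p$. Its covariance matrix is arbitrary, except that it has bounded norm, an eigengap, and a principal subspace supported in a common unknown set $J$ of $s$ variables. When every variable of $J$ has average weight of order $1/s$ in these subspaces, there are three regimes. If $n\le c\log s$ and the subspaces have dimension at least two, no number of tasks identifies $J$, even for Gaussian data. If $C\log s\le n\le cs$, the necessary and sufficient number of tasks is $(s/n)^{\Theta(\log s)}\log p$. A number $s^{O(1)}\log p$ of tasks suffices if and only if $n=\Omega(s)$. When the location of the eigengap is known, we find the exponent exactly. We also give an algorithm, with running time quadratic in its input, that uses $O(\log s)$ samples from each of $s^{O(\log s)}\log p$ tasks. With fewer auxiliary tasks than our lower bound, a novel task still needs $\Omega(\log(p/s))$ samples.

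## 1 Introduction

Meta-learning for sparse Principal Component Analysis (PCA) has two stages. Auxiliary tasks are used to find the variables on which their principal component (PC) matrices are supported. A novel task is then solved on those variables alone. The hope is that many small data sets can do the work of a large one. We find out to what extent this is true when the tasks share only a support.

**Practical Applications.** In multi-subject brain imaging or multi-cohort genetics, a few regions or genes may drive the leading variation in every data set. The loadings, the noise level and the remaining correlations can still differ between data sets. One then wants the variables that matter within tasks, which need not be those that dominate the pooled data.

**Motivation.** Banerjee and Honorio [2] introduced meta sparse PCA, following related work on regression [15] and precision matrices [18]. They pool the sample covariances and obtain a sufficient sample size of $O(\log(p)/m)$ per task. Their tasks are perturbations whose average is close to one matrix, and their "support union" is the support of the PC matrix of that one matrix.

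The actual union of the tasks' supports behaves differently. Let $\Sigma=vv^T+\frac12P_{J^c}$, where $v$ is a uniform unit vector supported on $J$ and $|J|\ge3$. Every task has its leading eigenvector inside $J$, but the leading eigenspace of $\mathbb E\Sigma$ lies entirely outside $J$.

For one task, sparse PCA with a general covariance is treated in [8, 9], with sample sizes polynomial in $s$ and $\log p$. The distributed and multi-task results of [4, 12] assume equal or similar principal subspaces. The least usable number of samples per task has been studied for classification [1] and for finite nonparametric mixtures [13]. These works do not cover sparse principal subspaces that vary freely. We show that this case has a quasi-polynomial trade-off between tasks and samples.

Several of our tools have a history. Unbiased estimators of polynomials in a covariance matrix appear in [7, 11], and related Taylor expansions in [6, 19]. Lower bounds by moment matching go back to [10], and we use the Chebyshev form found in [16]. The second-moment formula for a spiked Gaussian is standard [3]. Our algorithm adapts the truncated power method [17] and borrows from [8] the restart at every coordinate.

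**Table 1: Notations used in the paper**

| Notation | Description | Notation | Description |
|---|---|---|---|
| $[p]$ | $\{1,\dots,p\}$ | $\lambda_i$ | $i$-th largest eigenvalue of $\Sigma$ |
| $\Sigma_{B,B}$ | Principal submatrix on $B$ | $P_B$ | Projector onto the coordinates in $B$ |
| $\lVert\cdot\rVert$ | Euclidean or operator norm | $\lVert\cdot\rVert_F$ | Frobenius norm |
| $T_L$ | Chebyshev polynomial of degree $L$ | $(x)_r$ | $x(x+1)\cdots(x+r-1)$ |
| $e_j$ | $j$-th coordinate vector | $\mathbb E[Z;E]$ | $\mathbb E[Z\mathbf 1_E]$ |

**Contributions.** Section 3 defines the model and an estimator. Section 4 proves the three regimes, finds the exact exponent for a known eigengap, and gives the efficient algorithm. Section 5 derives the consequences for the novel task. Two constructions do most of the work. The first deletes pairs of eigenvalues to produce different Gaussian task laws with exactly the same data distribution. The second is a polynomial of logarithmic degree that locates each task's own eigengap.

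## 2 Preliminaries

**Tasks.** A *task* is a distribution on $\mathbb R^p$ with mean zero and covariance $\Sigma$. A *task law* is a probability distribution over tasks. It is *Gaussian* if each task is $\mathcal N(0,\Sigma)$. We draw $m$ independent auxiliary tasks from an unknown task law and observe $n\ge1$ independent samples from each.

**Problem Formulation.** Let $\Pi$ be the PC matrix of a task, that is, the projector onto its $k$ leading eigenvectors. The *support union* is
$$J=\{j\in[p]:\mathbb E\Pi_{j,j}>0\}.$$
It is the smallest set that almost surely contains the support of $\Pi$. Our goal is to recover it exactly.

## 3 Our Meta-Learning Model

**Assumption 3.1 (Uniqueness).** Almost surely, $\Sigma\preceq I$ and $\lambda_k-\lambda_{k+1}\ge\Delta$.

**Assumption 3.2 (Sparsity).** We have $|J|\le s$, and $\mathbb E\Pi_{j,j}\ge\gamma$ for every $j\in J$.

**Assumption 3.3 (Moments).** For some $K\ge1$, a sample $X$ from any task satisfies $\operatorname{Var}(X^TAX)\le K\|A\|_F^2$ for every symmetric $A$ supported on at most $2s$ coordinates.

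*Remark.* The location of the eigengap may change from task to task. Gaussian tasks satisfy Assumption 3.3 with $K=2$. If all coordinates have fourth moments at most $\mu$, it holds with $K=\max\{1,4s^2\mu\}$. This covers the sub-Gaussian tasks of [2].

Throughout, the parameters are known, and
$$1\le k\le s/2,\qquad p\ge4s,\qquad \gamma\le\frac1{4s},\qquad \ell:=\log(1/\gamma).$$
Since $\sum_j\Pi_{j,j}=k$, the basic case for fixed $k$ is $\gamma\asymp1/s$, where $\ell=\log s+O(1)$.

### 3.1 The Polynomial Score Function

A small sample says little about its own PC matrix. It does give unbiased estimates of low-degree polynomials in $\Sigma$, and these can be averaged over tasks.

**Definition 3.4.** A *score* of degree $L$, margin $\rho>0$ and size $\Gamma\ge\rho$ is a family of real polynomials $F_{B,j}$, one for each $B\subseteq[p]$ with $|B|\le2s$ and each $j\in B$, such that:

1. $F_{B,j}$ has degree at most $L$ in the entries of a symmetric matrix indexed by $B$.
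2. $|F_{B,j}(Y)|\le\Gamma$ for every complex symmetric $Y$ with $\|Y\|\le2$.
3. For every task law in the model and every $B\supseteq J$, the mean $\mathbb EF_{B,j}(\Sigma_{B,B})$ is at most $\rho$ if $j\notin J$, and at least $2\rho$ if $j\in J$.

### 3.2 The Improper Estimator

Write a polynomial of degree at most $L\le n$ as $F(Y)=\sum_rF_r[Y,\dots,Y]$, where $F_r$ is a symmetric $r$-linear form. From the samples $x_1,\dots,x_n$ of one task, restricted to the relevant coordinates, form
$$\hat F=\sum_{r=0}^L\binom nr^{-1}\sum_{i_1<\dots<i_r}F_r[x_{i_1}x_{i_1}^T,\dots,x_{i_r}x_{i_r}^T].\tag{1}$$

Given a score, estimate each $\mathbb EF_{B,j}$ by the median of means of (1) across tasks. Call a set $A$ with $|A|\le s$ *closed* if the estimate is at most $3\rho/2$ for all $B\supseteq A$ with $|B|\le 2s$ and all $j\in B\setminus A$. The estimator $\hat J$ is a smallest closed set. It never estimates the PC matrix of an individual task.

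## 4 Support Union Recovery for the Auxiliary Tasks

We first control the noise in (1). The symbol $C_0$ denotes an absolute constant.

**Lemma 4.1.** Let $F$ be a real polynomial of degree at most $L\le n$ on symmetric matrices indexed by a set $B$ of size $d\le 2s$. Suppose $|F(Y)|\le\Gamma$ for all complex symmetric $Y$ with $\|Y\|\le2$. For a fixed task with $\Sigma\preceq I$ that satisfies Assumption 3.3,
$$\mathbb E\hat F=F(\Sigma_{B,B}),\qquad \mathbb E\hat F^2\le\Gamma^2\bigl(C_0K(1+d/n)\bigr)^L.$$

Let $m^*(n)$ be the least $m$ for which some estimator returns $J$ with probability at least $3/4$ under every Gaussian task law satisfying Assumptions 3.1 and 3.2.

**Theorem 4.2 (Support Union Recovery).** Fix $\Delta\in(0,1/4)$. There are $c,C>0$, depending only on $\Delta$, such that the following hold for $s\ge C$.

1. If $k\ge2$ and $n\le c\min\{\ell,s\}$, then $m^*(n)=\infty$. In fact, two Gaussian task laws in the model have different support unions and the same data distribution.
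2. If $\ell\le n\le cs$, then $m^*(n)\ge(s/n)^{c\ell}\log p$.
3. If $n\ge C\ell$, then $m^*(n)\le(2+s/n)^{C\ell}\log p$. More generally, under Assumptions 3.1–3.3, $(2K(1+s/n))^{C\ell}\log p$ tasks give $\hat J=J$ with probability at least $1-p^{-2}$.

Take $\gamma=1/(4s)$. Since $m^*$ is non-increasing in $n$, the theorem shows that $s^{O(1)}\log p$ tasks suffice exactly when $n=\Omega(s)$. This is the order of sample size that a task would need to estimate its own principal subspace if it were told $J$.

The exponent can be found exactly when the location of the gap is known.

**Assumption 4.3 (Known Gap).** For known $0<a<b\le1$, almost surely $\Sigma\preceq I$ and $\Sigma$ has no eigenvalue in $(a,b)$. Here $\Pi$ is the projector onto the eigenvectors with eigenvalue at least $b$. Its rank may vary between tasks and may be zero.

Define $m^*_{a,b}(n)$ as above, with Assumption 4.3 in place of Assumption 3.1, and put
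$$\kappa=\operatorname{arccosh}(2b/a-1).$$

**Theorem 4.4 (Exact Exponent).** Suppose $b<2a$. There is $C$, depending only on $a$ and $b$, such that the following hold for $s\ge C$.

1. If $\ell/\kappa+C\le n\le s/12$, then
$$\gamma^{C}\Bigl(\frac sn\Bigr)^{\ell/\kappa}\log p\;\le\;m^*_{a,b}(n)\;\le\;\gamma^{-C}\Bigl(\frac sn\Bigr)^{\ell/\kappa}\log p.$$
2. For every $n$,
$$m^*_{a,b}(n)\ge\tfrac12\exp\Bigl(\Bigl\lfloor\frac{s-2}{2n}\Bigr\rfloor e^{-\kappa n}\Bigr).$$

For $\gamma=1/(4s)$, part 1 determines the number of tasks up to a factor polynomial in $s$. The two parts also give a sharp threshold at $n=(\log s)/\kappa$. Slightly above it, $s^{O(\log s)}\log p$ tasks suffice. If $n\le(1-\delta)(\log s)/\kappa$ for a fixed $\delta>0$, at least $\exp(s^{\delta/2})$ tasks are needed for large $s$.

For a small gap, $\kappa\approx2\sqrt{b/a-1}$. The threshold therefore scales like the iteration count of the Lanczos method, with each sample acting as one matrix-vector product.

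The estimator of Section 3.2 searches over subsets. The next result avoids this.

**Theorem 4.5 (Efficient Recovery).** Let Assumptions 3.1 and 3.2 hold, and suppose $\mathbb EX_j^4\le K+1$ for every task and coordinate, where $K\ge1$. There is $C=C(\Delta)$ such that, given $n\ge C\ell$ samples from each of $m=\lceil(K/\gamma)^{C\ell}\log p\rceil$ tasks, an algorithm returns $J$ with probability at least $1-p^{-2}$ in $O(p^2m^2)$ arithmetic operations.

If $K$ and $1/\gamma$ are polynomial in $s$, the algorithm uses $s^{O(\log s)}\log p$ tasks. By Theorem 4.2, this order of exponent is optimal among all estimators whenever $n\le s^{1-\delta}$.

### 4.1 Sketch of Proof for Theorem 4.2

Complete proofs are in Appendix B. The argument has three parts.

1. **Non-identifiability.** For a randomly rotated covariance, the data matter only through their $n\times n$ Gram matrix. Its Laplace transform is $\prod_i\det(I+\lambda_i\Theta)^{-1/2}$. Deleting two copies of an eigenvalue $y$ multiplies this by $\det(I+y\Theta)$, a polynomial of degree at most $n$ in $y$. So only $n$ moments of the deleted eigenvalue can be observed. They need not reveal whether the leading eigenvalue is ever deleted.
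2. **Lower bound.** Two laws for one eigenvalue that share $L$ moments give data at squared distance about $(n/s)^{L+1}$. We exchange order $s$ eigenvalues one at a time. A stopping rule lets at most one of them cross the gap.
3. **Upper bound.** We scan a grid of eigenvalue levels from the top. A polynomial weight nearly vanishes once $k$ eigenvalues have been passed. This gives a score of degree $O(\ell)$.

## 5 Support Recovery for the Novel Task

The novel task is $\mathcal N(0,\Sigma')$, observed $n'$ times. We assume that $\Sigma'$ satisfies Assumption 3.1, that its PC matrix $\Pi'$ has support $J'\subseteq J$, and that $\Pi'_{j,j}\ge\gamma$ on $J'$. As in [2], it need not be drawn from the task law. A procedure *succeeds* if it returns $J'$ with probability at least $3/4$, for every such novel task and every Gaussian task law satisfying Assumptions 3.1 and 3.2.

**Theorem 5.1 (Novel Task Support Recovery).** Fix $\Delta\in(0,1/4)$. There are $c,C>0$, depending only on $\Delta$, such that the following hold for $s\ge C$ and $C\ell\le n\le cs$.

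1. If $m\ge(s/n)^{C\ell}\log p$, some procedure succeeds whenever $n'\ge Cs/\gamma$. This bound does not involve $p$.
2. If $m\le(s/n)^{c\ell}\log p$, every successful procedure needs $n'\ge\frac12\log\lfloor p/s\rfloor$. This holds even if $\Sigma'$ is known to be diagonal.

A diagonal novel task can be solved by comparing sample variances, using $O(\log s)$ samples if $J$ is known and $O(\log p)$ otherwise. Thus, for arbitrary tasks, the reduction from $\log p$ to $\log|J|$ sought in [2] costs at least $(s/n)^{c\ell}\log p$ auxiliary tasks.

## 6 Future Studies

When the location of the gap is unknown, we have determined the exponent only up to a factor depending on $\Delta$. Exact non-identifiability for $k=1$ remains open, although the quasi-polynomial lower bound covers that case. We also do not know whether an efficient algorithm can attain the exact exponent of Theorem 4.4.

## Appendix A: Technical Desiderata

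We use four standard facts. For the last two, see [14].

- **Median of means.** Given $C_0\lceil V/\rho^2\rceil\lceil\log(1/\delta)\rceil$ independent copies of a variable with variance at most $V$, the median of means is within $\rho$ of the mean with probability at least $1-\delta$.
- **Fano's inequality.** Let $\omega$ be uniform on $[N]$ and let the data have law $\mathbb P_\omega$. For any law $\mathbb Q$, every estimator of $\omega$ is correct with probability at most $(\max_\omega\mathrm{KL}(\mathbb P_\omega\|\mathbb Q)+\log2)/\log N$. Also, $\mathrm{KL}\le\chi^2$.
- **Gaussian matrices.** If $Z$ is a standard Gaussian element of the symmetric $d\times d$ matrices with the Frobenius inner product, then $\mathbb E\|Z\|^{2r}\le(C_0(d+r))^r$. The sample covariance of $n\ge d$ draws from $\mathcal N(0,\Sigma)$, with $\Sigma\preceq I_d$, has operator-norm error at most $C_0\sqrt{d/n}$ with probability at least $0.99$.
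- **Davis–Kahan.** If a symmetric matrix has gap at least $\Delta$ after its $k$-th eigenvalue, a symmetric perturbation $E$ with $\|E\|\le\Delta/4$ moves its PC matrix by at most $2\|E\|/\Delta$ in operator norm.

**Lemma A.1 (Restriction).** Let $B\supseteq J$. The eigenvectors of $\Sigma$ in the range of $\Pi$ restrict to eigenvectors of $\Sigma_{B,B}$ with the same eigenvalues. The other eigenvalues of $\Sigma_{B,B}$ are at most $\lambda_{k+1}$, or at most $a$ under Assumption 4.3.

*Proof.* These eigenvectors vanish outside $B$, which gives the first claim, as observed in [2]. A vector supported on $B$ and orthogonal to them lies in $\ker\Pi$. This bounds its Rayleigh quotient. ∎

### A.1 Indistinguishable Covariance Laws

Fix $0<a<b$ and let $\kappa=\operatorname{arccosh}(2b/a-1)$.

**Lemma A.2 (Moment Matching).** For every integer $L\ge1$ there are probability measures $\mu_0,\mu_-$ on a common set of $L+1$ points in $(0,a]$, and $\eta\in[e^{-\kappa L},1)$, such that $\mu_0$ and
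$$\mu_1=\eta\delta_b+(1-\eta)\mu_-$$
have the same moments up to order $L$.

*Proof.* For small $a_0>0$, let $\tilde T$ be $T_L$ rescaled to $[a_0,a]$. Let $a=x_0>\dots>x_L=a_0$ be its extreme points, so that $\tilde T(x_i)=(-1)^i$. For $\deg f\le L$, Lagrange interpolation gives
$$f(b)=\sum_ic_if(x_i),\qquad c_i=\prod_{j\ne i}\frac{b-x_j}{x_i-x_j}.$$
The sign of $c_i$ is $(-1)^i$. Hence $\sum c_i=1$ and $\sum|c_i|=\tilde T(b)>1$.

As $a_0\to0$, we have $\tilde T(b)\to\cosh(\kappa L)<e^{\kappa L}$. Choose $a_0$ with $\tilde T(b)\le e^{\kappa L}$. The measures $\sum_{c_i>0}c_i\delta_{x_i}$ and $\delta_b+\sum_{c_i<0}|c_i|\delta_{x_i}$ have equal moments up to order $L$, and both have mass $(1+\tilde T(b))/2$. Dividing by this mass proves the lemma. ∎

Call a sequence $y_1,\dots,y_M$ *plain* if its terms are independent draws from $\mu_0$. Call it *stopped* if its terms are drawn from $\mu_1$ until $b$ first appears, and from $\mu_0$ afterwards. A stopped sequence contains $b$ once with probability $1-(1-\eta)^M$, and otherwise not at all.

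The *rotated covariance* of a random list of $d$ positive numbers is $O\Lambda O^T$. Here $\Lambda$ is the diagonal matrix of the list, and $O$ is an independent Haar orthogonal matrix. Its *data law* is the marginal law of the $d\times n$ matrix of $n$ Gaussian samples with this covariance.

**Lemma A.3 (Deletion).** Apply Lemma A.2 with $L=n$. Start with a list containing $b$ twice and each $x_i$ exactly $2M$ times. Delete two copies of each of $y_1,\dots,y_M$, leaving $2Mn+2$ numbers. The data law is the same whether the sequence is plain or stopped.

*Proof.* The law of the data matrix $X$ is invariant under left multiplication by orthogonal matrices. It is therefore determined by the law of $X^TX$, and hence by the Laplace transform
$$\mathbb E\,e^{-\operatorname{tr}(\Theta X^TX)/2}=\mathbb E\prod_{\lambda\text{ in the list}}\det(I_n+\lambda\Theta)^{-1/2},\qquad\Theta\succeq0.$$
Let $\Phi(\Theta)$ be the corresponding product over the starting list. The right side equals
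$$\Phi(\Theta)\,\mathbb E\prod_{i=1}^M\det(I_n+y_i\Theta).$$
The map $y\mapsto\det(I_n+y\Theta)$ is a polynomial of degree at most $n$. It thus has the same mean $g(\Theta)$ under $\mu_0$ and $\mu_1$. Given the earlier terms, each $y_i$ has one of these two laws. By successive conditioning, the transform is $\Phi(\Theta)g(\Theta)^M$ in both cases. ∎

For $n=M=1$, this is the decomposition of an exponential variable used in [5].

**Lemma A.4 (Insertion).** Suppose $b<2a$, $n+2\le d/4$, $\gamma\le1/(4d)$, and $L=\lfloor\kappa^{-1}\log(1/(12\gamma))\rfloor\ge1$. There are laws $\pi_0,\pi_1$ of rotated $d\times d$ covariances with the following properties.

1. Under $\pi_0$, all eigenvalues are at most $a$.
2. Under $\pi_1$, with probability between $d\gamma$ and $1/2$, one eigenvalue equals $b$. All other eigenvalues are always at most $a$.
3. The data laws satisfy $\chi^2(Q_1\|Q_0)\le d^2\bigl(2(n+2L)/d\bigr)^{L+1}$.

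*Proof.* Take $\mu_0,\mu_-,\mu_1$ from Lemma A.2, so that $\eta\ge12\gamma$. Put $M=\lfloor d/2\rfloor$ and $d'=d-M+1\ge d/2$.

**Step 1: one eigenvalue.** Draw $y\sim\mu$ and a uniform unit vector $v\in\mathbb R^{d'}$, and set $\theta=y/a-1$. Let $S_\mu$ be the marginal density of $n$ samples from $\mathcal N(0,a(I+\theta vv^T))$. Write $S=S_{\delta_a}$. Under $\mu_0$ and $\mu_1$ we have $|\theta|<1$.

By Gaussian integration, the likelihood ratios for $(\theta,v)$ and $(\theta',v')$ have inner product $(1-\theta\theta'\langle v,v'\rangle^2)^{-n/2}$ under $S$. Expand this in a power series and use $\mathbb E\langle v,v'\rangle^{2r}=(1/2)_r/(d'/2)_r$. We get
$$\mathcal E:=\int\frac{(S_{\mu_1}-S_{\mu_0})^2}{S}=\sum_{r\ge0}\frac{(n/2)_r(1/2)_r}{r!\,(d'/2)_r}\bigl(\mathbb E_{\mu_1}\theta^r-\mathbb E_{\mu_0}\theta^r\bigr)^2\le4\sum_{r>L}u_r,$$
where $u_r=(n/2)_r/(d'/2)_r$. These numbers satisfy
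$$(d'-n-2)u_r=(d'+2r-2)u_r-(d'+2r)u_{r+1}.$$
Summing over $r>L$ gives
$$(d'-n-2)\sum_{r>L}u_r\le(d'+2L)u_{L+1}=(n+2L)u_L.$$
Since $d'-n-2\ge d'/2$ and $u_L\le((n+2L)/d')^L$,
$$\mathcal E\le8\bigl(2(n+2L)/d\bigr)^{L+1}.\tag{2}$$

**Step 2: the two laws.** Our lists consist of $d-M$ copies of $a$ and a random sequence of length $M$. Let $H_0$ and $H_1$ be the plain and stopped laws of that sequence. Define
$$G_i[\mu]=\mu_-^{\otimes(i-1)}\otimes\mu\otimes\mu_0^{\otimes(M-i)},\qquad \bar G=\frac1M\sum_{i=1}^MG_i[\delta_a].$$
Let $\pi_0$ and $\pi_1$ come from the sequence laws $(H_0+\bar G)/2$ and $(H_1+\bar G)/2$. Property 1 is immediate. Property 2 follows from $M\ge d/3$ and
$$\tfrac12\bigl(1-(1-\eta)^M\bigr)\ge\tfrac14\min\{1,\eta M\}\ge d\gamma.$$

**Step 3: comparison.** Switching on the stopping rule one position at a time gives
$$H_1-H_0=\sum_{i=1}^M(1-\eta)^{i-1}\bigl(G_i[\mu_1]-G_i[\mu_0]\bigr).$$
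The data law of $G_i[\mu]$ is obtained from $S_\mu$ by a Markov kernel that does not depend on $\mu$. The kernel draws the other $M-1$ terms of the sequence, appends independent Gaussian rows with those variances, and applies a Haar rotation.

Let $W_i$ be the data density of $G_i[\delta_a]$. Let $E_i$ be the difference of the data densities of $G_i[\mu_1]$ and $G_i[\mu_0]$. Conditional Jensen's inequality gives $\int E_i^2/W_i\le\mathcal E$. Moreover,
$$Q_0\ge\frac1{2M}\sum_iW_i,\qquad |Q_1-Q_0|\le\frac12\sum_i|E_i|.$$
By Cauchy–Schwarz,
$$\chi^2(Q_1\|Q_0)\le\frac M2\int\frac{(\sum_i|E_i|)^2}{\sum_iW_i}\le\frac M2\sum_i\int\frac{E_i^2}{W_i}\le\frac{M^2\mathcal E}2.$$
Now apply (2). ∎

### A.2 Locating the Eigengap

Let Assumption 3.1 hold. Put $R=\lceil4/\Delta\rceil$ and $t_q=1-q/R$. The *level* $q^*$ of a task is the largest integer $q$ with $\lambda_{k+1}\le t_{q+1}$. Then
$$3\le q^*\le R-1,\qquad\lambda_{k+1}\le t_{q^*+1},\qquad\lambda_k\ge t_{q^*-2}.\tag{3}$$

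For $0<\varepsilon\le1/(4s)$, let $D=\lceil2R^2\log(1/\varepsilon)\rceil$. For $q\in[R]$, define the polynomial
$$\phi_q(x)=\sum_{i\ge D(t_q+t_{q-1})/2}\binom Dix^i(1-x)^{D-i}.$$
It maps $[0,1]$ into $[0,1]$. By Hoeffding's inequality, it is at most $\varepsilon$ on $[0,t_q]$ and at least $1-\varepsilon$ on $[t_{q-1},1]$. Its coefficients have absolute sum at most $3^D$, and $\|\phi_q(Y)\|\le5^D$ whenever $\|Y\|\le2$.

Given sets $A_1,\dots,A_{R-1}$ of size at most $2s$, define
$$g_q=1-\frac1k\operatorname{tr}\phi_q(\Sigma_{A_q,A_q}),\qquad w_q=\prod_{r=1}^{q-1}g_r^2,\qquad\beta=s^{-2R}.$$

**Lemma A.5.** For every task and every choice of these sets:

1. $|g_q|\le2s$ for all $q$. If $q\le q^*$, then $|g_q|\le1$ and $w_q\le1$.
2. If $q=q^*$, then $g_q^2\le(2s\varepsilon)^2+R\sum_{j\notin A_q}\Pi_{j,j}$.
3. There is $q_0\in[R-1]$ with $\lambda_k\ge t_{q_0}$ and $w_{q_0}\ge\beta$.

*Proof.* The trace in $g_q$ lies in $[0,2s]$. If $q\le q^*$, interlacing shows that at most $k$ eigenvalues of $\Sigma_{A_q,A_q}$ exceed $t_q$. The trace is then at most $k+2s\varepsilon\le k+1/2$. This proves part 1.

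For part 2, let $A=A_q$ and $\zeta=\sum_{j\notin A}\Pi_{j,j}$. If $\zeta>1/R$, use part 1. Otherwise write $\Pi=UU^T$ with $U^TU=I_k$, and let $U_A$ consist of the rows of $U$ in $A$. Then
$$U_A^TU_A\succeq(1-\zeta)I_k,\qquad \Sigma_{A,A}\succeq\lambda_kU_AU_A^T.$$
By (3), $\Sigma_{A,A}$ has $k$ eigenvalues that are at least $\lambda_k-1/R\ge t_{q-1}$. The trace therefore lies in $[k(1-\varepsilon),k+2s\varepsilon]$, so $|g_q|\le2s\varepsilon$.

For part 3, let $q_0$ be the least $q\ge1$ with $\lambda_k\ge t_q$. By (3), $q_0\le q^*$. For $1\le r<q_0$, at most $k-1$ eigenvalues of $\Sigma_{A_r,A_r}$ exceed $t_r$. The trace is at most $k-1/2$, so $g_r\ge1/(2k)\ge1/s$. ∎

## Appendix B: Proofs of Main Theorems

Constants in $O(\cdot)$ depend only on $\Delta$, or on $a$ and $b$.

### B.1 Proof of Lemma 4.1

Unbiasedness follows from independence.

Expression (1) is the unique symmetric function of $n$ matrices that is affine in each and equals $F(Y)$ when all its arguments equal $Y$. Indeed, the degree-$r$ part of any such function is an average of one symmetric $r$-linear form, and that form is determined by its diagonal.

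Write $F(\Sigma_{B,B}+Y)=\sum_rG_r[Y,\dots,Y]$ with $G_r$ symmetric and $r$-linear, and let $H_i=x_ix_i^T-\Sigma_{B,B}$. By uniqueness,
$$\hat F=\sum_{r=0}^L\binom nr^{-1}\sum_{i_1<\dots<i_r}G_r[H_{i_1},\dots,H_{i_r}].$$
Terms with different index sets are orthogonal. By Assumption 3.3, the covariance operator of $H_i$ is at most $K$ times the identity. Hence
$$\mathbb E\hat F^2\le\sum_{r=0}^L\binom nr^{-1}K^r\|G_r\|_F^2,$$
where $\|G_r\|_F$ is the Euclidean norm of the coefficient tensor in a Frobenius-orthonormal basis of the real symmetric matrices.

Let $Z$ have independent standard complex Gaussian coordinates in this basis. Wick's formula gives
$$\mathbb E|G_r[Z,\dots,Z]|^2=r!\,\|G_r\|_F^2.$$
The polynomial $z\mapsto F(\Sigma_{B,B}+zZ/\|Z\|)$ is bounded by $\Gamma$ on the unit disc. Cauchy's estimate gives $|G_r[Z,\dots,Z]|\le\Gamma\|Z\|^r$. Applying the Gaussian matrix bound to the real and imaginary parts of $Z$, and enlarging $C_0$, we obtain
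$$r!\,\|G_r\|_F^2\le\Gamma^2(C_0(d+r))^r.$$
Finally, $r!\binom nr\ge(n/e)^r$ and $r\le n$. The $r$-th term is thus at most $\Gamma^2(eC_0K(1+d/n))^r$. Summing and enlarging $C_0$ again proves the lemma. ∎

### B.2 Proof of Theorem 4.2

In Steps 1 and 2, set $a=1-2\Delta$ and $b=1$, so that $b<2a$. All covariances there are block diagonal. Coordinates not otherwise mentioned are independent with variance $a$.

**Step 1: non-identifiability.** Choose $c$ small enough that $d:=2n+2\le s/2$ and $e^{-\kappa n}\ge2\gamma$. On one block of $d$ coordinates, use Lemma A.3 with $M=1$. Add $k$ independent *anchor* coordinates: $k-2$ of variance $1$ and two of variance $1-\Delta$.

If the block retains its two eigenvalues $b=1$, the principal subspace is spanned by their eigenvectors and the first $k-2$ anchors. If they are deleted, it is spanned by all $k$ anchors. In both cases the eigengap is at least $\Delta$.

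The first task law uses the plain sequence. The second is the equal mixture of the plain and stopped sequences. Their data laws agree by Lemma A.3.

Under both laws, each coordinate of the block has $\mathbb E\Pi_{j,j}\ge1/d\ge\gamma$, and the first $k-2$ anchors have $\mathbb E\Pi_{j,j}=1$. The last two anchors have $\mathbb E\Pi_{j,j}=0$ under the first law and $\mathbb E\Pi_{j,j}=\eta/2\ge\gamma$ under the second. Both laws belong to the model, and their support unions differ. This proves part 1.

**Step 2: the lower bound.** Suppose $n+2\le s/8$. Take $k-1$ anchors of variance $1$, one anchor of variance $1-\Delta$, and $N=\lfloor p/s\rfloor\ge4$ further disjoint blocks of size $d=s-k\ge s/2$. Apply Lemma A.4, whose parameter $L=\lfloor(\ell-\log12)/\kappa\rfloor$ is at least one for $s\ge C$.

Under task law $\omega\in[N]$, block $\omega$ is drawn from $\pi_1$ and every other block from $\pi_0$, independently. The principal subspace is spanned by the first $k-1$ anchors and one more vector. This is the eigenvector of block $\omega$ with eigenvalue $b$ if there is one, and the last anchor otherwise. The gap is at least $\Delta$.

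The support union consists of block $\omega$ and the anchors. Assumption 3.2 holds by rotation invariance and property 2 of Lemma A.4. In particular, recovering $J$ recovers $\omega$.

Apply Fano's inequality, taking as reference the law in which all blocks follow $\pi_0$. Success with probability $3/4$ requires
$$m\chi^2(Q_1\|Q_0)\ge\tfrac34\log N-\log2\ge\tfrac14\log N.$$
Since $\log p\le\log N+\log(2s)\le s\log N$, we conclude that
$$m^*(n)\ge m_0:=\frac{\log p}{4s^3}\Bigl(\frac{s}{4(n+2L)}\Bigr)^{L+1}.\tag{4}$$

Now let $\ell\le n\le cs$, with $c$ small. We have $L\le n/\kappa$, so the base in (4) is at least $\sqrt{s/n}$. Also $L+1\ge\ell/(2\kappa)$ and $4s^3\le e^{3\ell}\le(s/n)^{\ell/(8\kappa)}$. Therefore
$$m_0\ge(s/n)^{\ell/(8\kappa)}\log p.\tag{5}$$
This proves part 2.

**Step 3: from a score to recovery.** Take any score of degree $L\le n$. There are at most $p^{2s+2}$ pairs $(B,j)$. By Lemma 4.1 and the median-of-means bound,
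$$O\Bigl(s\,(\Gamma/\rho)^2\bigl(C_0K(1+2s/n)\bigr)^L\log p\Bigr)\tag{6}$$
tasks suffice to estimate all their means within $\rho/3$, with probability at least $1-p^{-2}$.

On this event, $J$ is closed. If $|A|\le s$ and some $j\in J$ is missing from $A$, the pair $(A\cup J,j)$ shows that $A$ is not closed. Every closed set thus contains $J$, and $\hat J=J$.

**Step 4: a score of logarithmic degree.** In Appendix A.2, take all $A_q=B$ and $\varepsilon=\gamma(2s)^{-2R}/(4R)$. Define
$$F_{B,j}(\Sigma_{B,B})=\sum_{q=1}^{R-1}w_q\,\phi_{q+1}(\Sigma_{B,B})_{j,j},\qquad\rho=\beta\gamma/4.$$
The degree is at most $2RD=O(\ell)$. The size is at most $R(1+2s5^D)^{2R}5^D=e^{O(\ell)}$, and $1/\rho=e^{O(\ell)}$.

Let $B\supseteq J$. Every term of the sum is non-negative. By Lemma A.1 and part 3 of Lemma A.5, the term $q=q_0$ is at least $\beta\Pi_{j,j}/2$. Hence $\mathbb EF_{B,j}\ge2\rho$ for $j\in J$.

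Now let $j\notin J$. By Lemma A.1, $e_j$ lies in the span of eigenvectors of $\Sigma_{B,B}$ with eigenvalue at most $\lambda_{k+1}$. Each term with $q\le q^*$ is therefore at most $\varepsilon$. For $q>q^*$, parts 1 and 2 of Lemma A.5 give $w_q\le\varepsilon^2(2s)^{2R}\le\varepsilon$. Thus $F_{B,j}\le R\varepsilon\le\rho$.

So this family is a score, and (6) proves part 3. ∎

### B.3 Proof of Theorem 4.4

**Step 1: the upper bound.** Put $L=\lceil\kappa^{-1}\log(6/\gamma)\rceil$ and
$$F_{B,j}(Y)=T_L(2Y/a-I)_{j,j}.$$
The function $T_L(2x/a-1)$ lies in $[-1,1]$ on $[0,a]$. For $x\ge b$ it is at least $\cosh(\kappa L)\ge3/\gamma$. By Lemma A.1, for $B\supseteq J$ the mean of $F_{B,j}$ is at most $1$ off $J$ and at least $2$ on $J$.

The Chebyshev recurrence bounds the size by $(11/a)^L$. So this is a score with $\rho=1$ and $\Gamma=\gamma^{-O(1)}$. Since $L\le\ell/\kappa+O(1)$ and $n\le s\le1/\gamma$, the bound (6) is at most $\gamma^{-O(1)}(s/n)^{\ell/\kappa}\log p$.

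**Step 2: the matching lower bound.** Repeat Step 2 of Appendix B.2 with the given $a,b$, with $d=s$, and without anchors. The resulting laws satisfy Assumptions 3.2 and 4.3. Hence (4) holds for $m^*_{a,b}$, with $L=\lfloor(\ell-\log12)/\kappa\rfloor\le n$. As $s\ge12n$,
$$m^*_{a,b}(n)\ge\frac{\log p}{4s^3}\Bigl(\frac s{12n}\Bigr)^{(\ell-\log12)/\kappa}\ge\gamma^{O(1)}\Bigl(\frac sn\Bigr)^{\ell/\kappa}\log p.$$

**Step 3: few samples per task.** Let $M=\lfloor(s-2)/(2n)\rfloor$. The case $M=0$ is trivial. Otherwise use Lemma A.3 on one block of size $2Mn+2\le s$, and give the remaining coordinates variance $a$.

With the plain sequence, $J$ is this block, and $\mathbb E\Pi_{j,j}\ge2/s$ on it. With the stopped sequence conditioned to contain $b$, we have $J=\varnothing$.

The conditioning removes an event of probability $(1-\eta)^M\le\exp(-Me^{-\kappa n})$. By Lemma A.3, the two laws of the data from $m$ tasks are within total variation distance $m\exp(-Me^{-\kappa n})$. Success under both laws requires this distance to be at least $1/2$. ∎

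### B.4 Proof of Theorem 4.5

We construct the sets $A_1,\dots,A_{R-1}$ of Appendix A.2 in order and return their union. When $A_q$ is constructed, $w_q$ is already a known polynomial.

**Step 1: parameters.** Given $\gamma_q\in(0,1/2]$, put
$$h_q=\lceil R\log(8/\gamma_q)\rceil,\qquad\alpha_q=t_q^{h_q}\sqrt{\gamma_q},\qquad\tau_q=\frac{\alpha_q^2}{192\,s\,h_q^2}.$$
For $q\in[R-1]$ we have $t_q\ge1/R$ and $t_{q+1}/t_q\le1-1/R$. Hence, for some $C_1=C_1(R)\ge1$,
$$t_{q+1}^{h_q}\le\alpha_q/8,\qquad\gamma_q^{C_1}\le\alpha_q^2/64.\tag{7}$$
Choose
$$\gamma_{R-1}=\beta\gamma/R,\qquad\gamma_q=\frac{\gamma_{q+1}^{C_1}}{9Rs^2}\quad(q<R-1),\qquad\varepsilon=\gamma_1.$$
Then $D$ and all $h_q$ are $O(\ell)$, and all $\tau_q$ are at least $e^{-O(\ell)}$.

**Step 2: the algorithm at level $q$.** Drop the subscript from $h,\alpha,\tau$. For each $j\in[p]$, start from $v_0=e_j$. For $i=0,\dots,h-1$:

1. Estimate $\mathbb E[w_q(\Sigma v_i)_l^2]$ within $\tau$, for every $l\in[p]$.
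2. Let $S_{i+1}$ be the set of coordinates whose estimate is at least $2\tau$.
3. Define $v_{i+1}=P_{S_{i+1}}\Sigma v_i$.

Here $v_i$ is a vector of polynomials in $\Sigma$, stored through the sets $S_1,\dots,S_i$. Finally, estimate $\mathbb E[w_q\|v_h\|^2]$ within $\tau$, and put $j$ in $A_q$ if the estimate is at least $\alpha^2/4$. Abort if any $|S_i|>2/\tau$ or $|A_q|>s$.

**Step 3: correctness at one level.** Suppose all estimates have the stated accuracy. Let $\xi_q=\mathbb E[w_q;\,q^*<q]$. We claim that if $\xi_q\le\gamma_q^{C_1}$, then level $q$ does not abort and
$$\{j:\mathbb E[w_q\Pi_{j,j};\,\lambda_k\ge t_q]\ge\gamma_q\}\subseteq A_q\subseteq J.\tag{8}$$

By Lemma A.5, $\mathbb Ew_q\le1+\xi_q\le2$. Since $\|\Sigma v_i\|\le1$, at most $2/\tau$ coordinates have $\mathbb E[w_q(\Sigma v_i)_l^2]\ge\tau$. Thus $|S_{i+1}|\le2/\tau$.

Write $\|v\|_w^2=\mathbb E[w_q\|v\|^2]$. Compare $v_i$ with the iteration that never discards a coordinate of $J$:
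$$u_0=e_j,\qquad u_{i+1}=P_{S_{i+1}\cup J}\Sigma u_i.$$
We have
$$u_{i+1}-v_{i+1}=P_{S_{i+1}\cup J}\Sigma(u_i-v_i)+P_{J\setminus S_{i+1}}\Sigma v_i.$$
The first map is a contraction, and the last term has $w$-norm at most $\sqrt{3s\tau}$. Hence
$$\|u_h-v_h\|_w\le h\sqrt{3s\tau}=\alpha/8.$$
Since $\Pi P_{S_i\cup J}=\Pi$, we also have $\Pi u_i=\Sigma^i\Pi e_j$.

If $j\notin J$, then $\Pi u_i=0$ for all $i$, so $\|u_h\|\le\lambda_{k+1}^h$. Splitting according to whether $q^*\ge q$ and using (7),
$$\|u_h\|_w\le t_{q+1}^h+\sqrt{\xi_q}\le\alpha/4.$$
Thus $\|v_h\|_w\le3\alpha/8$, and $j$ is rejected.

If $j$ belongs to the left side of (8), then $\|u_h\|_w\ge\|\Sigma^h\Pi e_j\|_w\ge\alpha$. Thus $\|v_h\|_w\ge7\alpha/8$, and $j$ is accepted. This proves the claim.

**Step 4: induction over levels.** We have $\xi_1=0$. Suppose $\xi_q\le\gamma_q^{C_1}$ and $q<R-1$. On the event $q^*=q$ we have $\lambda_k\ge t_q$ and $w_q\le1$. Lemma A.5 and (8) give
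$$\xi_{q+1}=\mathbb E[w_qg_q^2;\,q^*\le q]\le4s^2\xi_q+4s^2\varepsilon^2+Rs\gamma_q\le9Rs^2\gamma_q=\gamma_{q+1}^{C_1}.$$
So (8) holds at every level. For $j\in J$, part 3 of Lemma A.5 yields
$$\sum_{q=1}^{R-1}\mathbb E[w_q\Pi_{j,j};\,\lambda_k\ge t_q]\ge\beta\gamma.$$
Some term is at least $\beta\gamma/R\ge\gamma_q$. Therefore $\bigcup_qA_q=J$.

**Step 5: tasks and running time.** Every required quantity is the mean of a polynomial in $\Sigma$ of degree at most $2RD+2h=O(\ell)$. Expand the traces and matrix products as sums over index sequences. By the abort rule, each index ranges over $e^{O(\ell)}$ values. Both the number of monomials and the absolute sum of their coefficients are therefore $e^{O(\ell^2)}$.

In each monomial, replace the $r$-th factor $\Sigma_{l,l'}$ by $(x_r)_l(x_r)_{l'}$, where $x_r$ is the $r$-th sample of the task. This uses $O(\ell)$ samples and is unbiased. Given the task, the factors are independent, and each has second moment at most $K+1$. The resulting estimator has variance at most $e^{O(\ell^2)}(K+1)^{O(\ell)}$.

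Run all starting coordinates in parallel. There are $O(\ell)$ rounds, each with at most $p^2$ estimates. Use fresh tasks in each round, so that the polynomials are fixed given the earlier rounds. By the median-of-means bound and a union bound, $(K/\gamma)^{O(\ell)}\log p$ tasks give all the required accuracies with probability at least $1-p^{-2}$. The operation count is $p^2m\,e^{O(\ell^2)}$, which is $O(p^2m^2)$ for large $C$. ∎

### B.5 Proof of Theorem 5.1

**Step 1: sufficiency.** Recover $J$ by Theorem 4.2, which fails with probability at most $p^{-2}$. Let $\hat\Pi$ be the PC matrix of the novel sample covariance on $J$, extended by zeros. For $n'\ge Cs/\gamma$, that covariance has error at most $\Delta\sqrt\gamma/6$ with probability at least $0.99$.

Lemma A.1 and the Davis–Kahan bound then give $\|\hat\Pi-\Pi'\|\le\sqrt\gamma/3$. Since $\|\Pi'e_j\|^2=\Pi'_{j,j}$, the set $\{j:\|\hat\Pi e_j\|>\sqrt\gamma/2\}$ equals $J'$.

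**Step 2: necessity.** Use the task laws from Step 2 of Appendix B.2. Under hypothesis $\omega$, let $\Sigma'$ be diagonal. Give it entry $1$ on the first $k-1$ anchors and on the first coordinate of block $\omega$, and entry $a$ elsewhere. This is an admissible novel task, and $J'$ determines $\omega$.

Extend the reference law by a novel task with entry $1$ on the first $k-1$ anchors and $a$ elsewhere. Since $1<1/a<2$, the novel samples add at most
$$\tfrac{n'}2\bigl(1/a-1-\log(1/a)\bigr)\le n'/4$$
to the divergence. Fano's inequality now requires
$$m\chi^2(Q_1\|Q_0)+n'/4\ge\tfrac14\log N.$$

By Lemma A.4 and the definition of $m_0$ in (4), we have $m_0\chi^2(Q_1\|Q_0)\le\frac14\log N$. By (5), the hypothesis on $m$ implies $m\le m_0/2$ when $c$ is small. It follows that $n'\ge\frac12\log N$. ∎
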